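# How far the guarantees for triangle and quadrilateral cuts extend beyond the corner relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

On the relaxed corner polyhedron with two integer variables, the triangle closure and the quadrilateral closure each approximate the integer hull within a factor of 1.5. We study such guarantees for arbitrary rational mixed-integer linear programs. We measure a closure of disjunctive cuts by the ratio of the integrality gap to the part of the gap that it closes.

With two integer variables, the worst-case ratio of the triangle closure is exactly 2. An upper bound on a single nonbasic variable suffices to approach this value. With $n\ge2$ integer variables, the lattice-free polyhedra with at most $2^n-1$ facets again give exactly 2. For $n\ge80$, those with at most $(1+\frac1{25n})2^{n-1}$ facets may close none of the gap, although $2^{n-1}+1$ facets give a finite ratio on corner relaxations. Finally, with three integer variables, either of the two-row triangle and quadrilateral closures can close none of the gap while the other closes at least a third.

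## 1 Introduction

Gomory's corner relaxation [13] of a mixed-integer linear program keeps the constraints defining one basic solution and discards the others. If the nonbasic variables are also treated as continuous, one obtains

$$x=f+\sum_{j=1}^k r_js_j,\qquad x\in\mathbb Z^n,\quad s\ge0.\tag{1}$$

For $n=2$ this is the model of Andersen et al. [1], and the convex hull of its solutions is the relaxed corner polyhedron (RCP). The guarantees for triangle and quadrilateral cuts in Basu et al. [7], Awate [5] and Awate et al. [6] concern this model. They do not cover even the next simplest one, in which a nonbasic variable has an upper bound [3].

A full-dimensional closed convex set is *lattice-free* if its interior contains no integer point. We use the following facts.

**Theorem 1.1** (Lovász [17], Doignon [12]; see also [8]). *Every lattice-free set in $\mathbb R^n$ lies in a maximal one. A maximal lattice-free set is a polyhedron with at most $2^n$ facets, each having an integer point in its relative interior. For $n=2$ it is a split, a triangle, or a quadrilateral whose four integer points form a parallelogram.*

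An *instance* consists of a rational polyhedron $P\subseteq\mathbb R^n\times\mathbb R^k$ and a linear objective $c$ bounded below on $P$. We assume that $P$ contains a point $(x,s)$ with $x\in\mathbb Z^n$. Let $z_{LP}$ be the minimum of $c$ over $P$, and $z_I$ its minimum over the points with $x\in\mathbb Z^n$. As in [2], a lattice-free set $B\subseteq\mathbb R^n$ gives the relaxation

$$P(B)=\overline{\operatorname{conv}}\,\{(x,s)\in P:\ x\notin\operatorname{int}B\}.$$

The *closure* of a family of lattice-free sets is the intersection of these relaxations. If $z$ is the infimum of $c$ over the closure, the *ratio* of the closure is

$$\frac{z_I-z_{LP}}{z-z_{LP}},$$

with $0/0=1$. For (1), the cuts in question are the usual intersection cuts, and the supremum of the ratio over $c$ is the approximation factor of [5, 6, 7].

For $n=2$, the *triangle closure* uses all lattice-free polyhedra with at most three facets, as in [9]. The *quadrilateral closure* uses the maximal lattice-free quadrilaterals and the splits. On the RCP, admitting splits changes neither closure [7].

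Basu et al. [7] bounded both ratios on the RCP by 2, and Awate [5] lowered the bound for quadrilaterals to 1.71. The strongest published results that we know are the following.

**Theorem 1.2** (Awate, Cornuéjols, Guenin and Tunçel [6]). *On the RCP, the worst-case ratios of the triangle closure and the quadrilateral closure lie between $1.125$ and $1.5$.*

**Theorem 1.3** (Averkov, Basu and Paat [4]). *Fix $n$. On the model (1), the closure of the lattice-free polyhedra with at most $m$ facets has finite worst-case ratio if and only if $m>2^{n-1}$.*

For general polyhedra, the closest results that we know are qualitative. Jörg [15] showed that disjunctions with $2^n$ terms are sufficient, and in general necessary, to obtain the integer hull in one step. Dash, Günlük and Molinaro [11] proved strict containments among the cross, crooked cross and related closures.

## 2 Our Contribution

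Let $\alpha(n,m)$ be the supremum, over all instances with $n$ integer variables, of the ratio of the closure of the lattice-free polyhedra with at most $m$ facets.

In Section 3, we prove that $\alpha(n,2^n-1)=2$ for every $n\ge2$. Thus the bound of 2 for the triangle closure extends to all instances with two integer variables, and there it cannot be improved. One bounded nonbasic variable already rules out every smaller bound, including the 1.5 of Theorem 1.2.

In Section 4, we consider fewer facets. The three facets of a triangle can be read as $2^n-1$ or as $2^{n-1}+1$, and Theorem 1.3 shows that the second count suffices for corner relaxations. It does not suffice in general: $\alpha(n,m)=\infty$ for $n\ge80$ and $m\le(1+\frac1{25n})2^{n-1}$.

In Section 5, we apply two-row cuts to instances with three integer variables. We show that neither the triangle closure nor the quadrilateral closure then approximates the other within any factor.

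Our upper bound uses disjunctive cuts for $P$ itself. Our lower bounds also apply to intersection cuts from any basis, since those cuts are valid for $P(B)$. Several of the examples are truncated pyramids over lattice-free sets, a type of construction that goes back to Cook, Kannan and Schrijver [10].

## 3 Exact bound for the approximation by the triangle closure

### 3.1 Existing bound of 2 for the RCP

Basu et al. [7] obtain two triangles from a quadrilateral by cutting it along sides of the unit square. They then solve a small linear program in the corner rays, a step that requires $P$ to be a cone.

We also use two sets, but we find them by tilting facets about their integer points. Such tilting was used by Basu, Hildebrand and Köppe [9] to prove polyhedrality.

### 3.2 Our bound of 2 for all instances

**Theorem 3.1.** *For every $n\ge2$, we have $\alpha(n,2^n-1)=2$.*

**Corollary 3.2.** *On every instance with two integer variables, the triangle closure closes at least half of the integrality gap. No larger fraction can be guaranteed.*

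*Proof of Theorem 3.1.* Let $o=(\frac12,\dots,\frac12)$. For the lower bound, minimize $t$ over

$$P=\Big\{(x,t):\ t\ge0,\ \ \|x-o\|_1\le\frac{n-1+t}{2}\Big\}.$$

Here $z_{LP}=0$ and $z_I=1$. Let $B$ be a lattice-free polyhedron with fewer than $2^n$ facets. Two vertices of the unit cube lie on or beyond the same facet of $B$. Their midpoint $q$ is therefore outside $\operatorname{int}B$, and $(q,0)\in P$.

The point $(2o-q,1)$ is a convex combination of the points $(v,1)\in P$ with $v\in\{0,1\}^n$. Averaging it with $(q,0)$ gives $(o,\frac12)\in P(B)$. This holds for every $B$, so the ratio is at least 2.

For the upper bound, take any instance with $z_I>z_{LP}$. Scale and shift $c$ so that $z_{LP}=0$ and $z_I=1$. We must show that $c\ge\frac12$ on the closure.

Write the projection of $P$ onto $\mathbb R^n$ as $\{x: a_i\cdot x\le b_i\text{ for all }i\}$, with integer data. On this set, $\min\{c(x,s):(x,s)\in P\}$ is the maximum of finitely many affine functions of $x$. Let $g$ be the maximum of these functions, the functions $a_i\cdot x-b_i$, and $0$. Then $g$ is a finite polyhedral convex function on $\mathbb R^n$, and

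$$g\ge0,\qquad g\ge1\text{ on }\mathbb Z^n,\qquad g(x)\le c(x,s)\text{ on }P.\tag{2}$$

The nonempty open convex set $\{g<1\}$ lies in the interior of a maximal lattice-free set $B$. We distinguish two cases.

*Case 1: $B$ has fewer than $2^n$ facets.* By (2), the inequality $c\ge1$ is valid for $P(B)$, and we are done.

*Case 2: $B$ has $2^n$ facets.* Choose an integer point in the relative interior of each facet, and let $V$ be the set of these points. Every point of $\operatorname{conv}V\setminus V$ is interior to $B$, so $\operatorname{conv}V\cap\mathbb Z^n=V$.

In particular, no two points of $V$ are congruent modulo 2. Hence $V$ represents every class modulo 2, and $\operatorname{conv}V$ is full-dimensional. We need two properties of $V$. The first is a form of the parity argument behind Theorem 1.1.

**Lemma 3.3.** *For every $q\in\mathbb Z^n$ there is $v\in V$ such that $h(q)\le0$ for every affine function $h$ with $h\ge0$ on $V$ and $h(v)=0$.*

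*Proof.* We may assume $q\notin V$. Among the integer points of $\operatorname{conv}(V\cup\{q\})\setminus V$, choose $q'$ so that $\operatorname{conv}(V\cup\{q'\})$ contains as few integer points as possible. Let $u\in V$ be congruent to $q'$ modulo 2, and put $v=(u+q')/2$.

The integer point $v$ lies in $\operatorname{conv}(V\cup\{q'\})$ and differs from the vertex $q'$ of this polytope. So $\operatorname{conv}(V\cup\{v\})$ contains fewer integer points, and the choice of $q'$ forces $v\in V$.

For $h$ as in the statement, $h(q')=-h(u)\le0$. The point $q'$ is a convex combination of $q$ and points of $V$, with positive weight on $q$. Therefore $h(q)\le0$. ∎

**Lemma 3.4.** *There is an affine function $\lambda$ with $0\le\lambda\le1$ on $V$ that takes each of the values $0$ and $1$ at least twice on $V$.*

*Proof.* For $n=2$ this holds because $\operatorname{conv}V$ is a parallelogram. Let $n\ge3$, and let $\Sigma$ be the set of nonzero linear functions whose maximum over $V$ is attained at least twice.

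The set $\Sigma$ is connected. Indeed, each member is joined by a segment in $\Sigma$ to the outer normal of a facet of $\operatorname{conv}V$ containing its maximizers. Two adjacent facets share a face of dimension $n-2\ge1$, so their normals are also joined by a segment in $\Sigma$. Finally, the adjacency graph of the facets is connected.

Suppose every member of $\Sigma$ had a unique minimizer in $V$. This minimizer would be locally constant, and hence equal to a single point $v_0$ throughout $\Sigma$. But $\Sigma$ contains the outer normal of a facet through $v_0$, a contradiction. So some member of $\Sigma$ also attains its minimum twice. Scale and shift it to obtain $\lambda$. ∎

We return to Case 2. For $v\in V$, let $\ell_v\ge0$ be the facet inequality of $B$ that is tight at $v$. Since $g\ge1$ on $\{\ell_v\le0\}$, linear programming duality gives $\mu_v\ge0$ with $g+\mu_v\ell_v\ge1$ on $\mathbb R^n$. For $\kappa\in[0,1]$, define

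$$h_v^\kappa=\mu_v\ell_v-\kappa\,\big(\lambda-\lambda(v)\big).$$

This function vanishes at $v$. Fix the largest $\kappa\in[0,1]$ for which every $h_v^\kappa$ is nonnegative on $V$. We claim that

$$c(x,s)+\kappa\lambda(x)\ge1\tag{3}$$

holds on the closure.

Let $C=\{g+\kappa\lambda<1\}$. If $C$ is empty, then (3) holds on all of $P$ by (2). Assume that $C$ is nonempty. On $C$ we have

$$h_v^\kappa\ge1-g-\kappa\lambda+\kappa\lambda(v)>0.$$

If $\kappa<1$, maximality implies that some $h_v^\kappa$ vanishes at a second point $v'\in V$. In that case discard $h_{v'}^\kappa$.

If $\kappa=1$, then $1-\lambda>g\ge0$ on $C$. Moreover, $1-\lambda$ is nonnegative on $V$ and vanishes at two points $v,v'\in V$. In that case replace $h_v^\kappa$ and $h_{v'}^\kappa$ by $1-\lambda$.

In both cases we obtain $2^n-1$ affine functions that are positive on $C$ and nonnegative on $V$, and every point of $V$ is a zero of one of them. Let $B'$ be the polyhedron on which they are all nonnegative. It has at most $2^n-1$ facets, its interior contains $C$, and it is lattice-free by Lemma 3.3. By (2), inequality (3) is valid for $P(B')$. This proves the claim.

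The same argument applied to $1-\lambda$ gives $c+\kappa'(1-\lambda)\ge1$ on the closure, for some $\kappa'\in[0,1]$. At every point, one of $\lambda$ and $1-\lambda$ is at most $\frac12$. Hence $c\ge\frac12$ on the closure. This proves Theorem 3.1. ∎

### 3.3 Tightness with one bounded nonbasic variable

We use an observation that also underlies the bound of 1.125 in [5, 6]:

> (∗) The interior of a lattice-free polyhedron in $\mathbb R^2$ with at most three facets misses an entire side of the unit square.

Indeed, two vertices of the square lie on or beyond the same facet. If these vertices are opposite, then so does the center, and hence so does a third vertex.

**Theorem 3.5.** *For rational $0<\varepsilon\le\frac12$, consider minimizing $s_1+s_2+s_3$ subject to $x\in\mathbb Z^2$, $s_0,\dots,s_3\ge0$, $s_0\le2$ and*

$$\begin{aligned}x_1+x_2-1&=(1-\varepsilon)(s_0-1)+\tfrac12(s_1-s_2),\\ x_2-x_1&=-\varepsilon+s_1+s_2-\varepsilon s_3.\end{aligned}$$

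*Then $z_{LP}=0$ and $z_I\ge1$, while the triangle closure contains a point of cost at most $\frac12+3\varepsilon$.*

Solving for $x$ shows that this is the model (1), with $f=(\varepsilon,0)$ and the single extra constraint $s_0\le2$.

*Proof.* Put $\xi=x_1+x_2-1$, $\eta=x_2-x_1$ and $\sigma=s_0-1$. Clearly $z_{LP}=0$. Let $x$ be integral.

- If $\eta\ge1$, then $s_1+s_2\ge1$.
- If $\eta\le-1$, then $\varepsilon s_3\ge1-\varepsilon$, so $s_3\ge1$.
- If $\eta=0$, then $\xi$ is odd. The first equation gives $s_1+s_2\ge2\varepsilon$, and the second then gives $s_3\ge1$.

Hence $z_I\ge1$.

In the coordinates $(\xi,\eta,\sigma,s_3)$, the polyhedron $P$ is given by

$$|\sigma|\le1,\qquad s_3\ge0,\qquad 2|\xi-(1-\varepsilon)\sigma|\le\eta+\varepsilon+\varepsilon s_3.$$

The cost is $\eta+\varepsilon+(1+\varepsilon)s_3$, and the unit square is $|\xi|+|\eta|\le1$. The polyhedron contains the points

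$$A^\pm=(\pm1,0,\pm1,1),\qquad G^\pm=(1-\varepsilon,\pm\varepsilon,1,0),\qquad E(\sigma)=(0,1,\sigma,0)\ \text{ for }|\sigma|\le\tfrac12.$$

The points $A^\pm$ and $E(\sigma)$ have integral $x$. The points $G^\pm$ lie over the two sides of the square with $\xi\ge0$.

Let $p=(0,3\varepsilon,0,1-\varepsilon)/(2+\varepsilon)$ and $a=(1-\varepsilon)/(1+\varepsilon)$. Then

$$\begin{aligned}(2+\varepsilon)\,p&=G^++(1-\varepsilon)A^-+2\varepsilon\,E(-\tfrac12)\\&=a\,(G^-+\varepsilon A^++A^-)+(3+a)\varepsilon\,E\big(-\tfrac a{3+a}\big).\end{aligned}$$

In each line the coefficients are nonnegative and sum to $2+\varepsilon$. So $p\in P(B)$ whenever $\operatorname{int}B$ misses a side with $\xi\ge0$.

The reflection $(\xi,\sigma)\mapsto(-\xi,-\sigma)$ preserves $P$, $p$ and the integer points, which covers the other two sides. By (∗), $p$ lies in the triangle closure. Its cost is

$$\varepsilon+\frac{1+3\varepsilon-\varepsilon^2}{2+\varepsilon}\le\frac12+3\varepsilon.\qquad∎$$

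## 4 Lower bound on the number of facets needed for an approximation

In this section we show that the threshold of Theorem 1.3 fails for general instances.

**Theorem 4.1.** *Let $n\ge80$ and $m\le(1+\frac1{25n})2^{n-1}$. There is a rational polytope $K\subseteq\mathbb R^n$ without integer points such that $o=(\frac12,\dots,\frac12)$ lies in $\operatorname{conv}(K\setminus\operatorname{int}B)$ for every lattice-free polyhedron $B$ with at most $m$ facets.*

**Corollary 4.2.** *For such $n$ and $m$, we have $\alpha(n,m)=\infty$.*

To deduce the corollary, minimize the last coordinate over the convex hull of $K\times\{0\}$ and $(0,\dots,0,1)$. Then $z_{LP}=0<z_I$, and $(o,0)$ lies in the closure.

*Proof of Theorem 4.1.* To cut off $o$, a set $B$ must contain the part of $K$ on one side of a hyperplane through $o$. Each side of a generic such hyperplane has $2^{n-1}$ vertices of the unit cube. We modify the cube along selected edges so that every side has additional integer points that require facets of their own.

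For $v\in\{0,1\}^n$, let $v^k$ be $v$ with coordinate $k$ flipped. The oriented edge with *head* $v$ and *direction* $k$ has *tail* $v^k$ and *tip* $2v-v^k$. Tail, head and tip are consecutive integer points on a line.

Suppose that some oriented edges have been selected. For a vertex or edge $F$ of the cube, let $J(F)$ be the set of coordinates that are constant on $F$. For $j\in J(F)$, let $F^j$ be $F$ with coordinate $j$ flipped. Define a digraph $D_F$ on $J(F)$ by placing an arc $j\to k$, for $j\ne k$, whenever $F^j$ contains the head of a selected edge with direction $k$.

The *cells* of the selection are the selected edges and the vertices that lie on no selected edge.

**Lemma 4.3.** *For $n\ge80$ there is a selection with the following properties.*

1. *The selected edges are pairwise disjoint, and the selection is invariant under $x\mapsto2o-x$.*
2. *The digraph $D_F$ is acyclic for every cell $F$.*
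3. *Let $H$ be an open half-space whose boundary contains $o$ and no vertex of the cube. Then more than $2^n/(50n)$ selected edges have their tail in $H$ and their head outside $H$.*

*Proof.* See Appendix A.1. ∎

Fix such a selection, and let $W$ consist of the vertices of the cube and the tips of the selected edges. Call a pair of distinct points of $W$ *excluded* if it consists of the tail of a selected edge together with the head or tip of that edge. Let $K$ be the convex hull of the midpoints of all pairs that are not excluded.

**Lemma 4.4.** *The polytope $K$ contains no integer point.*

*Proof.* Let $F$ be a cell. By property 2, we can choose weights $\omega_j\in(1,2)$, for $j\in J(F)$, with $\omega_j>\omega_k$ on every arc $j\to k$. Let $\sigma_j(x)$ be whichever of $x_j$ and $1-x_j$ vanishes on $F$, and put

$$h_F=\sum_{j\in J(F)}\omega_j\sigma_j.$$

This function vanishes on $F$, and also at the tip of $F$ if $F$ is an edge. We claim that it is positive on the rest of $W$.

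For vertices of the cube this is clear. Let $w$ be the tip of a selected edge with head $v\notin F$ and direction $k$. The set $S=\{j\in J(F):\sigma_j(v)=1\}$ is nonempty. If $k\notin J(F)$ or $k\in S$, then $h_F(w)\ge h_F(v)>0$. Otherwise

$$h_F(w)=\sum_{j\in S}\omega_j-\omega_k.$$

This is positive when $|S|\ge2$, because the weights lie in $(1,2)$. When $S=\{j\}$, it is positive because $j\to k$ is an arc. The claim follows.

Now let $q\in\mathbb Z^n$, and let $F$ be the cell containing the vertex of the cube nearest to $q$. Then $\sigma_j(q)\le0$ for all $j\in J(F)$, so $h_F(q)\le0$. If $F$ is a vertex, the claim gives $h_F>0$ on $K$, and so $q\notin K$.

If $F$ is an edge, let $\tau$ be the affine function of its varying coordinate that equals $-1,0,1$ at its tail, head and tip. By the claim, $h_F$ is positive at every midpoint defining $K$ except the midpoint of this head and tip. There $h_F=0$ and $\tau=\frac12$.

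For small $\delta>0$, both $h_F+\delta\tau$ and $h_F+\delta(1-\tau)$ are therefore positive on $K$. Since $\tau(q)$ is an integer, one of them is nonpositive at $q$. Again $q\notin K$. ∎

It remains to count facets. The argument is of the hiding-set type used by Kaibel and Weltge [16].

Suppose $o\notin\operatorname{conv}(K\setminus\operatorname{int}B)$. By compactness there is a vector $a$ with $a\cdot(x-o)>0$ on $K\setminus\operatorname{int}B$. After perturbing $a$, we may assume $a\cdot(w-o)\ne0$ for all $w\in W$. Put $H=\{x:a\cdot(x-o)<0\}$. Then $K\cap H\subseteq\operatorname{int}B$.

Deleting the tails from $W$ leaves $2^n$ points, which form a set symmetric about $o$. Exactly $2^{n-1}$ of them lie in $H$. Add to these the tails in $H$ whose heads are outside $H$. By property 3, the resulting set has more than $m$ points.

This set contains no excluded pair. Indeed, if a tail is in $H$ and its head is not, then its tip is not in $H$ either. So the midpoint of any two of its points lies in $K\cap H$, and hence in $\operatorname{int}B$.

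On the other hand, $B$ has at most $m$ facets, so two of these integer points lie on or beyond the same facet. Their midpoint is not in $\operatorname{int}B$. This contradiction proves Theorem 4.1. ∎

## 5 Comparison of the triangle and quadrilateral closures with three integer variables

With more than two integer variables, two-row cuts are applied to integer combinations of them. Let $U$ be an integer $2\times n$ matrix with $U\mathbb Z^n=\mathbb Z^2$. A lattice-free set $B\subseteq\mathbb R^2$ then gives the lattice-free set $U^{-1}(B)=\{x:Ux\in B\}$.

The *two-row triangle closure* and the *two-row quadrilateral closure* use all such $U$, together with the planar families of Section 1. Write $z_T$ and $z_Q$ for the infima of the objective over them.

On the model (1), Theorem 1.2 applies to each $U$ separately. Scaling commutes with intersection, so each of these closures is within a factor of 1.5 of the other for every $n$. No such statement holds for general instances.

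**Theorem 5.1.** *There are two instances with three integer variables, one continuous variable, $z_{LP}=0$ and $z_I=1$ such that:*

1. *the first has $z_T=0$ and $z_Q\ge\frac12$;*
2. *the second has $z_Q=0$ and $z_T\ge\frac13$.*

*Proof.* We index the first instance by $N=2$ and the second by $N=3$. Let $\mathcal F_2$ be the planar family defining the triangle closure, and $\mathcal F_3$ the one defining the quadrilateral closure. Put $o_N=(\frac1N,\frac1N)$ and $\beta=1-\frac1N$.

Let $y_1=x_1$, $y_2=x_2$ and $y_3=1-x_1-x_2$, with indices taken modulo 3. These are barycentric coordinates for $a_1=(1,0)$, $a_2=(0,1)$ and $a_3=(0,0)$. On $\mathbb R^2$, define

$$g_2(x)=2\|x-o_2\|_1-1,\qquad g_3(x)=1-3\min_i\,(y_{i+1}+2y_{i+2}).$$

**Lemma 5.2.** *For $N\in\{2,3\}$ the following hold.*

*(a) The set $\{g_N\le1\}$ belongs to the other family, $\mathcal F_{5-N}$.*

*(b) For every $B\in\mathcal F_N$, the point $(o_N,\beta)$ is a convex combination of points $(x,t)$ with $x\notin\operatorname{int}B$, $g_N(x)\le t$ and $t\in\{0,1\}$.*

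*(c) For every primitive $e\in\mathbb Z^2$, the point $o_N$ is a convex combination of points $x\in\pm e/N+\mathbb Z^2$ with $g_N(x)\le0$.*

*Proof. Case $N=2$.* The set in (a) is the maximal lattice-free quadrilateral $\|x-o_2\|_1\le1$.

For (b), use (∗). Give weight $\frac12$ to the midpoint of the missed side, with $t=0$. Give weight $\frac14$ to each end of the opposite side, with $t=1$.

For (c), the set $e/2+\mathbb Z^2$ contains either $o_2$ or the midpoints of two opposite sides of the unit square.

*Case $N=3$.* For any $\gamma_1,\gamma_2,\gamma_3>1$, the only integer solutions of

$$y_{i+1}+\gamma_iy_{i+2}\ge0\qquad(i=1,2,3)\tag{4}$$

are $a_1,a_2,a_3$. Indeed, if $y_{i+2}=-k<0$, then $y_{i+1}\ge k+1$. Hence $y_i\le0$, and inequality $i+1$ fails. Each $a_i$ makes inequality $i$ tight, so taking $\gamma_i=2$ proves (a).

Let $p_i$ be the point with $(y_i,y_{i+1},y_{i+2})=(1,-\frac13,\frac13)$. Then $g_3(p_i)=0$. Suppose that a lattice-free set $B$ has all three points $p_i$ in its interior.

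For each $i$, some affine function vanishes at $a_i$ and is positive on $\operatorname{int}B$. Write it as $by_{i+1}+b'y_{i+2}$. Evaluating at $p_i$ and $p_{i+1}$ gives $b<b'<3b$. So $B$ lies in a set of the form (4), and contains at most three integer points.

Every member of $\mathcal F_3$ contains at least four integer points, so its interior misses some $p_i$. Part (b) now follows from

$$(o_3,\tfrac23)=\tfrac13(p_i,0)+\tfrac49(a_{i+1},1)+\tfrac29(a_{i+2},1).$$

For (c), the eight nonzero classes of $\frac13\mathbb Z^2$ modulo $\mathbb Z^2$ are those of $\pm o_3,\pm p_1,\pm p_2,\pm p_3$. For the classes of $\pm o_3$, use $o_3$ itself. For those of $\pm p_i$, let $q_i=(p_{i+1}+p_{i+2})/2$. Then $q_i-p_i$ is integral, $g_3(q_i)\le0$, and $o_3=(p_i+2q_i)/3$. ∎

Instance $N$ minimizes $\theta$ over

$$P_N=\{(x_1,x_2,x_3,\theta):\ \theta\ge0,\ \ -\beta\le x_3\le\beta+\theta/N,\ \ g_N(x_1,x_2)\le x_3+\beta\}.$$

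By (a), the family $\mathcal F_{5-N}$ yields the cut $x_3\ge1/N$. The split $0\le x_3\le1$ yields the cut $\theta\ge x_3$. So the closure of $\mathcal F_{5-N}$ has value at least $1/N$.

These two cuts also give $z_I\ge1$, and the point $(0,0,1,1)$ attains this value. It remains to show that $p=(o_N,0,0)$ lies in $P_N(U^{-1}(B))$ for every $U$ and every $B\in\mathcal F_N$. Let $d\in\mathbb Z^3$ be a primitive vector spanning the kernel of $U$.

*Case 1: $d=\pm(0,0,1)$.* Then $U^{-1}(B)=B'\times\mathbb R$ for some $B'\in\mathcal F_N$. Apply (b) with $x_3=t-\beta$ and $\theta=0$. The resulting points lie in $P_N$ because $1-\beta\le\beta$.

*Case 2: $(d_1,d_2)=re$, with $r\ge1$ an integer and $e$ primitive.* The group $\Gamma=\mathbb Z^3+\mathbb Rd$ is mapped to $\mathbb Z^2$ by $U$, so it misses the interior of $U^{-1}(B)$. It contains $(0,0,d_3/r)$, and therefore $(0,0,1/r)$, since $\gcd(r,d_3)=1$. It also contains $\pm d/(Nr)$.

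Hence, for each $x\in\pm e/N+\mathbb Z^2$, the numbers $h$ with $(x,h)\in\Gamma$ include a coset of $\frac1r\mathbb Z$ in $\frac1{Nr}\mathbb Z$. Such a coset meets both $[-\beta,0]$ and $[0,\beta]$.

If $g_N(x)\le0$, the corresponding points $(x,h,0)$ lie in $P_N$. It follows that $(x,0,0)\in P_N(U^{-1}(B))$. By (c), the same holds for $p$. This proves Theorem 5.1. ∎

## 6 Conclusions

For general rational instances with two integer variables, the exact guarantee for the triangle closure is 2. The same constant holds for $2^n-1$ facets in every dimension $n\ge2$. Two other features of the corner relaxation do not carry over. The sufficiency of $2^{n-1}+1$ facets fails for $n\ge80$, and the comparability of the two-row triangle and quadrilateral closures fails with three integer variables.

We have not determined the least $m$ for which $\alpha(n,m)$ is finite when $n\ge3$. For $n\ge80$, it exceeds $(1+\frac1{25n})2^{n-1}$ and is at most $2^n-1$.

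## References

1. K. Andersen, Q. Louveaux, R. Weismantel and L. A. Wolsey. Inequalities from two rows of a simplex tableau. *IPCO XII*, 2007.
2. K. Andersen, Q. Louveaux and R. Weismantel. An analysis of mixed integer linear sets based on lattice point free convex sets. *Math. Oper. Res.* 35, 2010.
3. K. Andersen, Q. Louveaux and R. Weismantel. Mixed-integer sets from two rows of two adjacent simplex bases. *Math. Program.* 124, 2010.
4. G. Averkov, A. Basu and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM J. Optim.* 28, 2018.
5. Y. Awate. Improved theoretical guarantees regarding a class of two-row cutting planes. arXiv:1204.1715, 2012.
6. Y. Awate, G. Cornuéjols, B. Guenin and L. Tunçel. On the relative strength of families of intersection cuts arising from pairs of tableau constraints in mixed integer programs. *Math. Program.* 150, 2015.
7. A. Basu, P. Bonami, G. Cornuéjols and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Math. Program.* 126, 2011.
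8. A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli. Maximal lattice-free convex sets in linear subspaces. *Math. Oper. Res.* 35, 2010.
9. A. Basu, R. Hildebrand and M. Köppe. The triangle closure is a polyhedron. *Math. Program.* 145, 2014.
10. W. Cook, R. Kannan and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.* 47, 1990.
11. S. Dash, O. Günlük and M. Molinaro. On the relative strength of different generalizations of split cuts. *Discrete Optim.* 16, 2015.
12. J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3, 1973.
13. R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.* 2, 1969.
14. L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM* 12, 1964.
15. M. Jörg. k-Disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945, 2007.
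16. V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154, 2015.
17. L. Lovász. Geometry of numbers and integer programming. In *Mathematical Programming: Recent Developments and Applications*, 1989.
18. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

## Appendix A.1

*Proof of Lemma 4.3.* Let $\rho=1/10$. Independently for each antipodal pair $\{v,2o-v\}$ of vertices, mark both with probability $\rho$ and give them a common, uniformly random direction. Each marked vertex is then the head of an oriented edge, which we call marked. Form the digraphs $D_F$ using all marked edges.

Now simultaneously delete every marked edge whose head $v$ satisfies one of these conditions:

- (i) its edge meets the edge of another marked vertex;
- (ii) $v$ gives rise to an arc of a directed cycle in $D_F$, where $F$ is a vertex of the cube or a marked edge.

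The surviving edges have properties 1 and 2. We show that property 3 holds with positive probability.

*Survival of one edge.* Condition on $v$ being marked with direction $k$. Event (i) requires that $v^k$ be marked, or that another marked vertex have its tail at $v$ or $v^k$. Its probability is at most $3\rho$.

Event (ii) requires a coordinate $j$, a face $F$ containing $v^j$, and a cycle

$$j\to k=k_1\to k_2\to\cdots\to k_r\to j$$

in $D_F$, with $r\ge1$. Given $j$, $F$ and $r$, there are at most $n^{r-1}$ such cycles. Each of the $r$ arcs after the first is present with probability at most $|F|\rho/n$, where $|F|\in\{1,2\}$ counts the vertices of $F$.

The sets $F,F^j,F^{k_1},\dots,F^{k_r}$ are disjoint. Their union has Hamming diameter at most 3, so it contains no antipodal pair. Their marks are therefore independent.

There are at most $n$ choices of $j$. For each, $F$ is either the vertex $v^j$ or one of at most $n$ edges through it. Each such edge is marked with probability at most $2\rho/n$. So (ii) has probability at most

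$$\sum_{r\ge1}\rho^r+2\rho\sum_{r\ge1}(2\rho)^r=\frac19+\frac1{20}.$$

Since $\frac3{10}+\frac19+\frac1{20}<\frac12$, the edge survives with conditional probability at least $\frac12$.

*One half-space.* Let $H$ be as in property 3, and let $X_H$ count the surviving edges with tail in $H$ and head outside $H$. Exactly half of the vertices of the cube lie in $H$. By the edge-isoperimetric inequality [14], any set of $2^{n-1}$ vertices is joined to its complement by at least $2^{n-1}$ edges. Thus

$$\mathbb E X_H\ge2^{n-1}\cdot\frac\rho n\cdot\frac12=\frac{2^n}{40n}.$$

Whether $v$ is the head of a surviving edge depends only on the marks and directions within Hamming distance 3 of $v$. Changing the outcome for one antipodal pair therefore changes $X_H$ by at most $2\sum_{i\le3}\binom ni\le n^3$.

The bounded differences inequality [18] states that a function of $M$ independent variables, each affecting it by at most $L$, falls at least $t$ below its mean with probability at most $\exp(-2t^2/(ML^2))$. With $M=2^{n-1}$, $L=n^3$ and $t=2^n/(200n)$, it gives

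$$\Pr\Big[X_H\le\frac{2^n}{50n}\Big]\le\exp\Big(-\frac{2^n}{10^4\,n^8}\Big).$$

*All half-spaces.* The variable $X_H$ depends on $H$ only through $H\cap\{0,1\}^n$. These sets correspond to the regions of an arrangement of $2^{n-1}$ hyperplanes in $\mathbb R^n$. There are at most $(2^{n-1}+1)^n\le2^{n^2}$ of them.

For $n\ge80$ we have $2^n>10^4n^{10}$. So property 3 fails with probability at most $2^{n^2}e^{-n^2}<1$. ∎
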